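\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{When Does Reward Ambiguity Survive? Wasserstein Limits and Reward Condensation in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward ambiguity in inverse reinforcement learning can be measured by the average Wasserstein distance between two normalized rewards that explain the same expert. This quantity has been claimed to grow with the number of state-action pairs. We study it when a smooth Markov decision process on the $k$-dimensional torus is discretized with $n$ states, and find that the geometric dimension $k$ is decisive. For $k=1$ and $k=2$ the ambiguity always vanishes, at the exact orders $n^{-1/2}$ and $\sqrt{\log n/n}$. For $k\ge3$ it vanishes for generic dynamics, but on an open set of dynamics a fixed share of the reward condenses onto isolated goal points. We give examples in which the division between two goals stays random, and compute the positive limit of the ambiguity. The limiting rewards are described by a Bellman equation coupled to a flow equation. The main tool is an exact representation of a uniformly random feasible reward through a Bellman equation with nearly independent noise.
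\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) seeks a reward under which an observed expert is optimal. The rewards with this property form a full-dimensional cone \cite{ng}, so even a perfectly known expert leaves much undecided. Baheri \cite{baheri} proposed to place these rewards in a Wasserstein space, to measure their ambiguity by the average pairwise distance, and to summarize them by a centroid. Theorem~4 of that paper asserts that the average distance increases with the number of state-action pairs, and a recent survey relays this conclusion \cite{survey}. The argument is heuristic: it leaves the embedding unspecified and evaluates the Wasserstein distance as an $L^p$ distance. Later work makes the embedding concrete by shifting a reward and scaling it to a probability vector \cite{millard}.

Other approaches to the feasible set do not settle the matter. Metelli et al.\ \cite{metelli} study how many samples are needed to estimate the whole set. Bayesian IRL \cite{birl} puts a posterior on rewards and explores it by Monte Carlo methods. Lazzati and Metelli \cite{lazzati} obtain closed-form Euclidean centroids for priors that bound the value and advantage functions, and these centroids depend only on the expert's policy and the states it visits. When the reward itself is normalized, as transport requires, the dynamics couple all states. We know of no earlier limit shape or rate in that setting.

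We ask which part of the ambiguity survives when a fixed environment is described at finer and finer resolution. The answer is that it survives only through reward that condenses on a set of volume zero, and that for smooth dynamics this requires at least three dimensions.

Several ingredients have precedents. Approximating a uniform point of a polytope by a maximum-entropy product law is the method of Barvinok and Hartigan \cite{bh}. Condensation caused by constraints is known for the simplex, for linear statistics and for contingency tables \cite{chatterjee,sem,dlp}. Dimension three appears for the same reason as in Bose--Einstein condensation and the spherical model \cite{bk}. Our uniqueness argument follows Lasry and Lions \cite{ll}. The passage to value functions, with its Bellman Jacobian, is used for sampling in \cite{bajgar}, and a mean-field theory of the forward problem appears in \cite{stamatescu}. The new tool is a nonlinear Bellman equation that enforces all optimality constraints exactly. Away from condensation, it loses only a constant factor in density.

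\section{Preliminaries}

A Markov decision process (MDP) has a state space $\cS$ with a reference probability measure $\lambda$, actions $\cA=\{0,\dots,m\}$ with $A=m+1\ge2$, a discount $\gamma\in(0,1)$, and transition densities $p(z|s,a)\le\kappa$ with respect to $\lambda$. The expert is deterministic, and at each state we number the actions so that the expert plays $0$. Its \emph{inflow} is
\[
I(z)=\int p(z|s,0)\,\lambda(ds).
\]
In a \emph{finite} MDP there are $n\ge2$ states, $\lambda$ is uniform, $d=nA$, and $P_a$ is the matrix with entries $p(z|s,a)/n$.

States carry a metric of diameter at most $1$, and state-action pairs carry the metric $\dist(s,s')+\mathbf 1\{a\ne a'\}$. For a signed measure $\eta$, let $|\eta|$ be its total variation norm and let
\[
\|\eta\|=\sup\Big\{\int f\,d\eta:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\Big\}\le|\eta|.
\]
By Kantorovich duality, $W_1(R,R')=\|R-R'\|$ for probability measures.

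A \emph{smooth} MDP has $\cS=\mathbb T^k=\mathbb R^k/\mathbb Z^k$, with the sup-distance and Lebesgue measure. The maps $s\mapsto p(\cdot|s,a)\in C^2(\mathbb T^k)$ have relatively compact range and are continuous outside a closed null set $\Sigma$, across which the expert may switch actions. For fixed $k,A,\gamma,\Sigma$, these MDPs form a complete metric space $\cM$ under $\sup_{s,a}\|\cdot\|_{C^2}$. The \emph{discretization} with $n=N^k$ states is the finite MDP on the grid of mesh $1/N$, with uniform measure $\lambda_n$ and density $p_n=p/\int p\,\lambda_n(dz)$, for $N$ large.

\section{Problem Formulation}

In a finite MDP, let $\cF$ be the polytope of probability vectors on $\cS\times\cA$ that make the expert optimal from every state. Let $R,R'$ be independent and uniform on $\cF$. This law is the posterior for the uniform prior on the simplex. We study the two objects proposed in \cite{baheri}.

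\head{1. Ambiguity.} This is $\Delta=\E\,W_1(R,R')$. We write $\Delta^0$ for the same quantity with the whole simplex in place of $\cF$, that is, before the expert is observed.

\head{2. Centroid.} This is any minimizer $R^*$ of $r\mapsto\E\,W_1(r,R)$ over $\cF$.

\medskip
For discretizations we write $R_n,\Delta_n,R_n^*$. These objects will be described through a model of a single state. Fix a \emph{price} $\theta>0$ and continuation values $c\in\mathbb R^A$. Let $E_1,\dots,E_m$ be independent standard exponentials, put $E_0=0$, and let $H=\max_a(c_a+E_a)$, attained at $a^\star$. Let $\tilde{\mathbb P}$ be their law reweighted proportionally to $e^{-\theta H}$. With $E$ a further independent standard exponential, let $T(\xi;\theta,c)$ be the $\xi$-quantile of $H+E/\theta$ under $\tilde{\mathbb P}$. Define the following functions of $(\theta,c)$:
\[
U=\frac1\theta+\tilde\E H,\qquad \mu_a=\theta\,\tilde{\mathbb P}(a^\star=a),\qquad \rho_0=U-c_0,\qquad \rho_a=\tilde\E E_a\quad(a\ge1).
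\]
A solution of the \emph{balance system} consists of a bounded function $\theta\ge0$, positive $\lambda$-almost everywhere, and a finite measure $\nu\ge0$ such that, with $c_a(s)=\gamma\int p(z|s,a)\,\nu(dz)$,
\begin{align}
\nu&=U(\theta,c)\,\lambda+\omega,\qquad \omega\ge0\text{ is carried by }\{\theta=0\},\label{bell}\\
\theta(z)&=1-\gamma I(z)+\gamma\int\sum_a\mu_a(\theta(s),c(s))\,p(z|s,a)\,\lambda(ds)\quad\text{for all }z.\label{flow}
\end{align}
We call $\omega$ the \emph{condensate}. The \emph{reward} of the solution is
\[
\bar R=\frac1A\Big(\sum_a\big(\rho_a(\theta,c)\lambda\big)\otimes\delta_a+\omega\otimes\delta_0\Big).
\]
In a finite MDP, $\omega=0$ and $\nu=\bar V\lambda$ for a vector $\bar V$.

\section{Theoretical Results}

The first two theorems concern finite MDPs, and the last two concern refinement.\footnote{All proofs are in the supplementary material.} Constants $C$, and those implicit in $\asymp$, depend only on $A,\gamma,\kappa$ unless stated otherwise. For $V\in\mathbb R^n$ put $c^V_a=\gamma P_aV$. Let $\psi(\xi,y)=-\log(1-\xi+\xi e^{-y})$ be the $\xi$-quantile of an exponential truncated to $(0,y)$.

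\head{Theorem 1: Feasible Rewards Solve a Random Bellman Equation.}
\emph{In a finite MDP the balance system has a unique solution $(\theta,\bar V\lambda)$, and $\bar R\in\cF$. For each $\xi\in(0,1)^{\cS\times\cA}$ there is a unique $V$ with
\begin{equation}\label{random}
V(s)=T\big(\xi_{s0};\theta(s),c^V(s)\big)\qquad(s\in\cS).
\end{equation}
Set $X(s,0)=V(s)-c_0^V(s)$, and $X(s,a)=\psi(\xi_{sa},V(s)-c_a^V(s))$ for $a\ge1$. Then $X/|X|$ is exactly uniform on $\cF$ under a law for $\xi$ whose Lebesgue density is at most}
\[
\exp\Big(C\min\Big\{\frac1{\min\theta},\ \sqrt n\log n\Big\}\Big).
\]

\head{Implications.} On average over experts, $\cF$ fills only a fraction $A^{-n}$ of the simplex. Equation \eqref{random} absorbs this conditioning. If prices are bounded below, every event that is rare for independent noise is also rare for the posterior.

\head{Theorem 2: Ambiguity and Centroid Under Positive Prices.}
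\emph{Consider a finite MDP with $\min\theta\ge\tau>0$, which holds in particular if $\gamma\max I\le1-\tau$. For every state metric, with constants that may also depend on $\tau$,}
\[
\Delta\asymp\Delta^0,\qquad \E\,W_1(R,\bar R)\le C\Delta^0,\qquad W_1(R^*,\bar R)\le C\Delta^0.
\]

\head{Implications.} Observing the expert moves the cloud of plausible rewards to $\bar R$, but changes its size by at most a constant factor. The order of $\Delta$ is then a property of the ground metric alone.

\head{Theorem 3: Limit of the Feasible Rewards.}
\emph{For a smooth MDP, let $\cL$ be the set of rewards of solutions of the balance system.}
\begin{enumerate}
\item \emph{Solutions exist. They share the same $\theta$ and the same reward on non-expert actions, and each is determined by its condensate.}
\item \emph{As $n\to\infty$, $\E\inf_{r\in\cL}W_1(R_n,r)\to0$. If $\cL=\{\bar R\}$, then $\Delta_n\to0$ and $W_1(R_n^*,\bar R)\to0$.}
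\item \emph{For a residual, and hence dense, set of MDPs in $\cM$, the set $\cL$ is a single point.}
\end{enumerate}

\head{Implications.} In every dimension, a generic environment has one limiting reward, and almost all of the volume of $\cF$ lies near it. Any remaining ambiguity is parametrized by a measure on the null set $\{\theta=0\}$.

\head{Theorem 4: Three Is the Critical Dimension.}
\begin{enumerate}
\item \emph{Consider a smooth MDP with $k\le2$, or with any $k$ and $\gamma\max I<1$. Then $\cL$ is a single reward with no condensate, and with constants depending on the MDP,}
\begin{equation}\label{rate}
\Delta_n\asymp\begin{cases}n^{-1/2},&k=1,\\ \sqrt{\log n/n},&k=2,\\ n^{-1/k},&k\ge3.\end{cases}
\end{equation}
\item \emph{Let $k\ge3$, $\gamma\in(0,1)$ and $G>1/\gamma$. There is a two-action MDP with trigonometric polynomial densities and $\max I=G$ such that, along even $N$, $R_n$ converges in law to
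\[
R_{\rm ac}+\frac M2\big(D\,\delta_{(z_+,0)}+(1-D)\,\delta_{(z_-,0)}\big),\qquad\text{and}\qquad\Delta_n\to\frac M{12}>0.
\]
Here $R_{\rm ac}$ is deterministic and absolutely continuous, $\dist(z_+,z_-)=\frac12$, and $D$ is uniform on $[0,1]$. The mass $M$ can be taken arbitrarily close to $\frac1{\gamma G}\log\frac{1+\gamma G}2$.}
\item \emph{For all MDPs in a neighborhood of this example in $\cM$, every member of $\cL$ has one or two atoms, of total mass at least $M/4$.}
\end{enumerate}

\head{Implications.} For normalized rewards sampled uniformly, the growth asserted in \cite{baheri} fails for every smooth MDP with $k\le2$ and for generic ones with $k\ge3$. Neither threshold in part~1 can be raised. The price is only as sharply curved as the transition density, while $1/\theta$ must be integrable, and this forbids a zero when $k\le2$. When $k\ge3$ the price can vanish, and the posterior explains the expert by a large bonus at a goal, although the prior does not favor sparse rewards. With $\gamma G=3$, two of the $n$ states can hold more than $11\%$ of the total reward.

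\section{Discussion}

Condensation is stable under perturbation. Persistent ambiguity is exceptional, and in our example it comes from two goals that the dynamics cannot tell apart. A small $\Delta_n$ means that spatial averages of the reward are determined. Its values at individual states may remain uncertain.

The results have limits. The density bound excludes deterministic and nearest-neighbor dynamics, for which $\kappa$ grows with $n$. The argument for $k\le2$ uses that the torus has no boundary. Condensation depends on normalizing the total mass, and cannot occur under a prior that keeps every entry within a constant multiple of the average. Finally, we prove no rate for generic MDPs with a condensate.

\section{Conclusion}

Refining a smooth environment typically removes Wasserstein reward ambiguity, and the balance system identifies the limiting centroid. Ambiguity can survive only through a condensate, which first becomes possible in dimension three. Whether local dynamics have a similar transition remains open.

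\section{Supplementary Material}

Besides standard inequalities, we use three published facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{prekopa}. If $f,g,h\ge0$ on $\mathbb R$ have finite positive integrals, $h(\frac{x+y}2)^2\ge f(x)g(y)$ for all $x,y$, and $(\int h)^2=\int f\int g$, then $f/\int f$ and $g/\int g$ are translates almost everywhere \cite{dubuc}.
\item[(F2)] Let $(\eta_i)$ and $(\eta_i')$ be sequences of independent symmetric variables with $\mathbb P(|\eta_i|>t)\le K\,\mathbb P(|\eta'_i|>t)$ for all $i$ and $t>0$, where $K\ge1$. Then $\E\|\sum\eta_ix_i\|\le K\,\E\|\sum\eta_i'x_i\|$ in any normed space \cite[Lemma 4.6]{lt}.
\item[(F3)] The optimal matching between two independent samples of $n$ uniform points in the unit square has expected length of order $\sqrt{n\log n}$ \cite{akt}.
\end{itemize}

\head{Proof of Theorem 1.}

In the single-state model, put
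\[
w(v,c)=\mathbb P(H<v)=\mathbf 1\{v>c_0\}\prod_{a\ge1}(1-e^{c_a-v})_+,\qquad
\ell(\theta,c)=\log\int e^{-\theta v}w(v,c)\,dv=\log\frac{\E e^{-\theta H}}\theta .
\]
Under $\tilde{\mathbb P}$, the variable $v=H+E/\theta$ and $E_1,\dots,E_m$ have joint density proportional to $e^{-\theta v-\sum E_a}\mathbf 1\{v>H\}$. Thus $v$ has density $q_{\theta,c}=e^{-\theta v-\ell}w$. Given $v$, the $E_a$ are independent exponentials truncated to $(0,v-c_a)$. Define the tangent gap
\[
\beta_\theta(c,c')=\ell(\theta,c)-\mu(\theta,c)\cdot(c'-c)-\ell(\theta,c').
\]

\head{Lemma 1.} \emph{The following hold, where the bounds involving $C$ assume $\theta\le1+\kappa$.}
\begin{enumerate}
\item[(a)] \emph{$\ell$ is $C^1$, strictly convex in $\theta$ and concave in $c$, with $\partial_\theta\ell=-U$ and $\nabla_c\ell=-\mu$. Also $0\le\beta_\theta(c,c')\le C|c-c'|_\infty^2$.}
\item[(b)] \emph{$T$ is nondecreasing in each $c_a$, and $T(\xi;\theta,c+t\mathbf 1)=T(\xi;\theta,c)+t$. Hence $T$ and $U$ are $1$-Lipschitz in $c$ for $|\cdot|_\infty$. Moreover $0\le\tilde\E H-\max c\le m$, and}
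\[
\frac\xi\theta\le T(\xi;\theta,c)-\max c\le\frac C\theta\Big(1+\log\frac1{1-\xi}\Big).
\]
\item[(c)] \emph{$\theta U-\mu\cdot c+\sum_{a\ge1}\rho_a=A$.}
\item[(d)] \emph{Suppose $\beta_\theta(c,c')=0$, and let primes denote evaluation at $c'$. Then $\mu'=\mu$, and there is $t$ such that $U'=U+t$, $c'_a=c_a+t$ and $\rho'_a=\rho_a$ for all $a\ge1$. If $c_0>\max_{a\ge1}c_a$, then also $c_0'=c_0+t$.}
\end{enumerate}

\head{Proof.} (a) Differentiate $\E e^{-\theta H}$, noting that $a^\star$ is almost surely unique. We have $\partial_\theta^2\ell=\operatorname{Var}v>0$. Concavity follows from (F1), since $w$ is jointly log-concave.

For the quadratic bound it suffices that $\mu$ is Lipschitz in $c$. Shift $c$ so that $\max c=0$, and perturb it by at most $\epsilon\le1$. Then $H$ moves by at most $\epsilon$. The index $a^\star$ changes with probability at most $C\epsilon$, because each $E_a-E_{a'}$ with $a\ne a'$ has density at most $1$. So the numerator and denominator of $\mu_a=\theta\,\E[e^{-\theta H}\mathbf 1\{a^\star=a\}]/\E e^{-\theta H}$ move by at most $C\epsilon$, while the denominator stays above $e^{-\theta(m+1)}$.

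(b) Raising $c_a$ multiplies $w(\cdot,c)$ by a nondecreasing function of $v$, which raises every quantile. The shift rule is immediate. The weight $e^{-\theta H}$ is decreasing, so under $\tilde{\mathbb P}$ the variable $H-\max c\ge0$ is stochastically smaller than the maximum of $m$ standard exponentials. The bounds follow.

(c) Integration by parts in $E_a$ gives $1=\rho_a+\theta\,\tilde\E[E_a\mathbf 1\{a^\star=a\}]$ for $a\ge1$. Sum over $a$ and use $\theta U-\mu\cdot c=1+\theta\,\tilde\E E_{a^\star}$.

(d) The tangent plane at $c$ also touches the graph at $c'$. So $\mu'=\mu$, and $\ell(\theta,\cdot)$ is affine on $[c,c']$. By (F1), $q_{\theta,c'}$ is the translate of $q=q_{\theta,c}$ by some $t$. Subtract $t$ from $c'$, so that the densities agree. For $a\ge1$,
\[
\mu_a=\int\frac{q(v)}{e^{v-c_a}-1}\,dv ,
\]
which for fixed $q$ is strictly increasing in $c_a$. Hence $c_a'=c_a$, and then $\rho_a'=\rho_a$. The left endpoint of the support of $q$ is $\max c=\max c'$, which gives the last claim. $\square$

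\medskip
The next two lemmas apply to both finite and smooth MDPs.

\head{Lemma 2.} \emph{Every solution satisfies $\int\theta\,d\lambda=1$ and $1-\gamma I\le\theta\le1+\kappa$. Its reward is a probability measure, $\int\theta^{-1}d\lambda\le A$, and $|\nu|\le C$.}

\head{Proof.} Since $\mu_a\ge0$ and $\sum_a\mu_a=\theta$, integrating \eqref{flow} against $\lambda$ gives $\int\theta\,d\lambda=1$, and the pointwise bounds follow. Let $\chi=\nu-c_0\lambda=\rho_0\lambda+\omega\ge0$. Integrating \eqref{flow} against $\nu$ and using $\theta\omega=0$ gives
\[
|\chi|=\int(1-\gamma I)\,d\nu=\int(\theta U-\mu\cdot c)\,d\lambda .
\]
By Lemma 1(c), $|\bar R|=1$. As $\rho_0\ge1/\theta$, we get $\int\theta^{-1}d\lambda\le|\chi|\le A$. Finally $\sup c_0\le\gamma\kappa|\chi|+\gamma\sup c_0$, so $|\nu|\le C|\chi|$. $\square$

\head{Lemma 3.} \emph{Two solutions $(\theta,\nu)$ and $(\theta',\nu')$ satisfy $\theta=\theta'$, and $\beta_\theta(c,c')=0$ almost everywhere. If $\omega=\omega'$, then $\nu=\nu'$.}

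\head{Proof.} Subtract the two copies of \eqref{flow}, integrate against $\nu-\nu'$, and use \eqref{bell}:
\[
\int\big[(\mu-\mu')\cdot(c-c')-(\theta-\theta')(U-U')\big]d\lambda+\int\theta'd\omega+\int\theta\,d\omega'=0.
\]
The bracket is the sum of four nonnegative terms: $\beta_\theta(c,c')$, $\beta_{\theta'}(c',c)$,
\[
\ell(\theta',c)-\ell(\theta,c)+(\theta'-\theta)U,\qquad\text{and}\qquad\ell(\theta,c')-\ell(\theta',c')+(\theta-\theta')U'.
\]
All four vanish almost everywhere. Strict convexity and Lemma 1(d) give $\theta=\theta'$ and $\mu=\mu'$ almost everywhere, and \eqref{flow} gives $\theta=\theta'$ everywhere. If $\omega=\omega'$, Lemma 1(d) gives $\nu'-\nu=t\lambda$ with $t=c_1'-c_1$. This bounded function satisfies $t(s)=\gamma\int p(z|s,1)t(z)\lambda(dz)$, so it is zero. $\square$

\head{Proof of the theorem.} \emph{Existence.} For $V\in\mathbb R^n$ put $x_s=V(s)-c_0^V(s)$ and $y_s=V(s)-\max_ac_a^V(s)\le x_s$. The map $V\mapsto x$ is a linear isomorphism. The open set $\Omega=\{V:y_s>0\text{ for all }s\}$ contains $\mathbf 1$ and consists of positive vectors. On $\Omega$ define
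\[
J(V)=\sum_s\Big(\min_{\theta>0}\big[\ell(\theta,c^V(s))+\theta V(s)\big]-x_s\Big).
\]
Each bracket is strictly convex and tends to infinity as $\theta\to0$ and as $\theta\to\infty$. Its minimizer $\theta(s)$ is continuous in $V$ and satisfies $U(\theta(s),c^V(s))=V(s)$. Testing $\theta=1/y_s$ gives $J\le\sum_s(1+\log y_s-x_s)$. Hence the superlevel sets of $J$ are compact in $\Omega$, and $J$ has a maximizer $\bar V$. By the envelope theorem, $\nabla J(\bar V)=0$ is exactly \eqref{flow}. Uniqueness is Lemma 3.

A reward $X$ whose expert value function is $V$ makes the expert optimal if and only if $X(s,a)+c_a^V(s)\le V(s)$ for all $s,a$ \cite{ng}. The reward $\rho=d\bar R$ has value function $\bar V$, and $\rho_a+c_a\le U$. So $\bar R\in\cF$. Write $\bar c=c^{\bar V}$ and $\bar\mu=\mu(\theta,\bar c)$.

\emph{Change of variables.} Let $X$ consist of $d$ independent standard exponentials, conditioned on the expert being optimal. Then $R=X/|X|$ is uniform on $\cF$ and independent of $|X|$, which has the Gamma$(d)$ law. Given $V$, the non-expert entries are independent truncated exponentials. They therefore have the stated form, with independent uniform $\xi_{sa}$ for $a\ge1$. Integrating them out shows that $V$ has density proportional to
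\begin{equation}\label{density}
\prod_se^{-x_s}\,w(V(s),c^V(s)).
\end{equation}
By \eqref{flow}, $\sum_sx_s=\sum_s[\theta(s)V(s)-\bar\mu(s)\cdot c^V(s)]$ for every $V$. So \eqref{density} is proportional to
\[
e^{-B}\prod_sq_s,\qquad\text{where}\quad q_s=q_{\theta(s),c^V(s)}(V(s)),\quad B=\sum_s\beta_{\theta(s)}\big(\bar c(s),c^V(s)\big)\ge0 .
\]
Let $\xi_{s0}$ be the distribution function of $q_{\theta(s),c^V(s)}$ evaluated at $V(s)$. This defines a $C^1$ map $\Omega\to(0,1)^n$. It is a bijection, because by Lemma 1(b) the right side of \eqref{random} is a $\gamma$-contraction in the sup norm, and its fixed point lies in $\Omega$.

By Lemma 1(b) again, the derivative of this distribution function in $c_a$ is $-\alpha_{sa}q_s$, with $\alpha_{sa}\ge0$ and $\sum_a\alpha_{sa}=1$. The Jacobian matrix is therefore $\operatorname{diag}(q_s)(\mathrm{Id}-\gamma P_\alpha)$, where $P_\alpha$ is the transition matrix of the randomized policy $\alpha$. All entries of $P_\alpha^j$ are at most $\kappa/n$, so
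\[
0\le-\log\det(\mathrm{Id}-\gamma P_\alpha)=\sum_{j\ge1}\frac{\gamma^j}j\operatorname{tr}P_\alpha^j\le\kappa\log\frac1{1-\gamma}.
\]
Let $Q$ be Lebesgue measure on the cube. The law of $\xi$ has density proportional to $e^{-B}/\det(\mathrm{Id}-\gamma P_\alpha)$, and hence
\begin{equation}\label{rn}
\frac{d\mathbb P}{dQ}\le\frac{Ce^{-B}}{\E_Qe^{-B}}.
\end{equation}

\emph{The normalizing constant.} Let $\hat V(s)=T(\xi_{s0};\theta(s),\bar c(s))$ and $\zeta=\hat V-\bar V$. Under $Q$ the $\zeta_s$ are independent and centered, with variance at most $C/\theta(s)^2$. Put
\[
\epsilon_s=|c^V(s)-\bar c(s)|_\infty,\qquad g_s=\max_a|P_a\zeta(s)|,\qquad K=\max_{s,a}P_a\epsilon(s).
\]
Since $|V(s)-\hat V(s)|\le\epsilon_s$, we have $\epsilon_s\le g_s+\gamma K$. Applying $P_a$ gives $K\le\frac\kappa n\sum_sg_s+\gamma K$. Together with Lemma 1(a), this yields
\begin{equation}\label{eps}
B\le C\sum_s\epsilon_s^2,\qquad\sum_s\epsilon_s^2\le C\sum_{s,a}(P_a\zeta(s))^2 .
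\end{equation}
Lemma 2 gives $\sum_s1/\theta(s)\le d$, so
\begin{equation}\label{meaneps}
\E_Q\sum_s\epsilon_s^2\le\frac Cn\sum_s\frac1{\theta(s)^2}\le\frac C{\min\theta}.
\end{equation}
Jensen's inequality now gives the first density bound.

For the second, let $\cS_0=\{\theta<n^{-1/2}\}$. It has at most $A\sqrt n$ elements, and $\theta\ge1/d$ everywhere. If $H-\max c\le2m$ and $1\le E\le1+\theta$, then $|H+E/\theta-U|\le2m+1$. Hence $Q(|\zeta_s|\le2m+1)\ge1/(Cd)$. The event that this holds for all $s\in\cS_0$ has probability at least $e^{-C\sqrt n\log n}$. Conditionally on it,
\[
\E_Q(P_a\zeta(s))^2\le\frac C{n^2}\Big(|\cS_0|^2+\sum_{z\notin\cS_0}\theta(z)^{-2}\Big)\le Cn^{-1/2},
\]
so by \eqref{eps} the conditional mean of $B$ is at most $C\sqrt n$. Jensen's inequality and \eqref{rn} give
\begin{equation}\label{rn2}
d\mathbb P/dQ\le\exp(C\sqrt n\log n-B).\qquad\square
\end{equation}

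\head{Proof of Theorem 2.}

The sufficient condition for $\min\theta\ge\tau$ is in Lemma 2. Let $L_s$ be independent differences of two standard exponentials, and put $\Gamma=\E\|\sum_sL_s\delta_s\|$. Constant test functions show $\Gamma\ge\sqrt n/C$. We prove
\begin{equation}\label{gamma}
\Delta\asymp\Gamma/n\asymp\Delta^0 .
\end{equation}

\emph{Reduction to independent blocks.} Define $\hat X$ like $X$, with $(\hat V,\bar c)$ in place of $(V,c^V)$. Under $Q$ the blocks $\hat X(s,\cdot)$ are independent, and each has the law of $(H+E/\theta-\bar c_0,E_1,\dots,E_m)$ under $\tilde{\mathbb P}$. In particular $\E_Q\hat X=d\bar R$. Since $\psi$ is $1$-Lipschitz in $y$, we have $|X(s,a)-\hat X(s,a)|\le2\epsilon_s$. By Theorem~1, $d\mathbb P/dQ\le C$. Using \eqref{meaneps} and $\operatorname{Var}|X|=d$, we get
\begin{equation}\label{close}
\E\,|dR-\hat X|\le C\sqrt n .
\end{equation}
Let $Z=\|\hat X-\hat X'\|$, where the prime denotes an independent copy. The Efron--Stein inequality gives $\operatorname{Var}_QZ\le Cn$, so $|\E Z-\E_QZ|\le C\sqrt n$. Hence $|d\Delta-\E_QZ|\le C\sqrt n$.

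Under $Q$ the entries of $\hat X-\hat X'$ are symmetric, with tails at most $Ce^{-t/C}$. Applying (F2) to each action gives $\E_QZ\le C\Gamma$. Conversely, restrict to test functions that ignore the action, and average over everything except the variables $E$. This gives $\E_QZ\ge\E\|\sum_sL_s\delta_s/\theta(s)\|$, which is at least $\Gamma/C$ by (F2). To obtain $d\Delta\asymp\Gamma$, it remains to show $d\Delta\ge\sqrt n/C$.

\emph{The lower bound.} Let $f=\mathbf 1\{a=0\}$ and $r=\E\int f\,dR=d^{-1}\sum_s\E x_s$. We have $x_s\ge y_s\ge\xi_{s0}/(1+\kappa)$, and the density bound gives $\E\xi_{s0}\ge1/C$. So $r\ge1/C$. By Jensen's inequality and the independence of $R$ and $|X|$,
\[
d\Delta\ge d\,\E\Big|\int f\,dR-r\Big|=\E\Big|\sum_{s,a}(f(s,a)-r)X(s,a)\Big|.
\]
Condition on all entries with $a\ne1$. The $X(s,1)$ are then independent exponentials, truncated at levels at least $y_s$. Symmetrization, Khintchine's inequality and Cauchy--Schwarz bound the right side below by
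\[
\frac r{C\sqrt n}\sum_s\E\min(1,y_s)\ge\frac{\sqrt n}C .
\]
The same arguments, with $X=\hat X$ unconditioned exponentials, give $d\Delta^0\asymp\Gamma$. This proves \eqref{gamma}.

\emph{The centroid.} By \eqref{close}, the density bound and Jensen's inequality, $d\,\E W_1(R,\bar R)\le C\sqrt n+C\,\E_QZ\le C\Gamma$. Since $\bar R\in\cF$, minimality of $R^*$ gives $W_1(R^*,\bar R)\le2\,\E W_1(R,\bar R)$. $\square$

\head{Proof of Theorem 3.}

On a grid, we extend $\theta$ to the torus by \eqref{flow}, and $c$ by its defining integral.

\head{Lemma 4.} \emph{Let $(\theta_j,\nu_j)$ be solutions, either for discretizations of $p\in\cM$ with mesh tending to zero, or for MDPs $p_j\to p$ in $\cM$. Along a subsequence, $\theta_j\to\theta$ in $C^2$, $\nu_j\to\nu$ weakly and $c_j\to c$ uniformly, where $(\theta,\nu)$ is a solution for $p$.}

\head{Proof.} In both cases the densities converge in $C^2$, uniformly in $(s,a)$. By \eqref{flow}, $\theta_j-1$ is an integral of these densities against a signed measure of total variation at most $2$. Hence $(\theta_j)$ is relatively compact in $C^2$. The masses $|\nu_j|$ are bounded by Lemma 2. Pass to a convergent subsequence. Weak convergence is uniform on compact families of test functions, so $c_j\to c$ uniformly, and $c$ is continuous off $\Sigma$.

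The limit satisfies $\theta\ge0$, and $\int(\theta+\epsilon)^{-1}d\lambda\le A$ for every $\epsilon>0$. So $\theta>0$ almost everywhere. Test functions compactly supported in $\{\theta>0\}$ show that $\nu=U(\theta,c)\lambda$ there, which is \eqref{bell}. The integrands in \eqref{flow} are bounded, and they converge locally uniformly to a continuous limit on the open set $\{\theta>0\}\setminus\Sigma$, which has full measure. So \eqref{flow} passes to the limit. $\square$

\head{Proof of the theorem.} \emph{Part 1} follows from Theorem~1 and Lemmas 4, 3 and 1(d). These also show that the grid prices $\theta_n$ converge uniformly to the common $\theta$ along the whole sequence.

\emph{Part 2.} Realize the noises for all $n$ on one probability space. Almost surely:
\begin{enumerate}
\item[(i)] $|X|/d\to1$ and $B/n\to0$;
\item[(ii)] $\frac1n\sum_s\delta_{(s,\xi_{s0},\dots,\xi_{sm})}$ converges weakly to $\lambda\otimes\mathrm{Leb}$;
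\item[(iii)] $\frac1n\sum_s\log\frac1{1-\xi_{sa}}\to1$ for every $a$.
\end{enumerate}
Indeed, (i) follows from the Gamma law and \eqref{rn2}. A fixed deviation in (iii), or in (ii) for one test function, has $Q$-probability exponentially small in $n$. By \eqref{rn2} the same holds under $\mathbb P$, and the Borel--Cantelli lemma applies. By (ii) and (iii), the functions $\log\frac1{1-\xi_a}$ are uniformly integrable under the empirical measures.

Fix such an outcome and any subsequence. The measures $V\lambda_n$ have bounded mass, by (i) and the last step of Lemma 2. Pass to a further subsequence along which $V\lambda_n\to\nu$ and $c^V\to c$ uniformly, and along which the grid solutions converge to a solution with continuation values $\bar c$.

By \eqref{random}, (ii) and the upper bound in Lemma 1(b), on $\{\theta>0\}$ the measure $\nu$ has density $\int_0^1T(\xi;\theta,c)\,d\xi=U(\theta,c)$. So $(\theta,\nu)$ satisfies \eqref{bell}. From $B/n\to0$ we get $\beta_\theta(\bar c,c)=0$ almost everywhere. Then $\mu(\theta,c)=\mu(\theta,\bar c)$ by Lemma 1(d), so \eqref{flow} holds as well.

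The expert part $X(\cdot,0)\lambda_n$ converges to $\nu-c_0\lambda$. For $a\ge1$ we have $X(s,a)\le\log\frac1{1-\xi_{sa}}$ at every state, so $X(\cdot,a)\lambda_n\to\rho_a(\theta,c)\lambda$. Thus $R_n$ converges to the reward of $(\theta,\nu)$. It follows that $\inf_{r\in\cL}W_1(R_n,r)\to0$ almost surely, and hence in mean.

If $\cL=\{\bar R\}$, then $\Delta_n\le2\,\E W_1(R_n,\bar R)\to0$. A minimum is at most an average, so $\E W_1(R_n^*,R_n)\le\Delta_n$, and $R_n^*\to\bar R$.

\emph{Part 3.} Call $p$ \emph{separating} if, for every ball $O$ disjoint from $\Sigma$ and all $a\ne a'$, the functions $p(\cdot|s,a)-p(\cdot|s,a')$ with $s\in O$ span a dense subspace of the mean-zero continuous functions.

Fix $O,a,a'$, a mean-zero trigonometric polynomial $\phi$, and an integer $j\ge1$. The MDPs for which the span has distance less than $1/j$ from $\phi$ form an open set. It is also dense. Mix $p$ slightly with the uniform density, and use a cutoff to make it constant in $s$ on a small ball inside $O$. Then add $\epsilon b(s)\phi(z)$ to action $a$, where $b$ is a continuous bump in that ball. Now $\phi$ lies in the span. Countably many such conditions imply separation, so separating MDPs are residual.

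Suppose a separating MDP has two distinct solutions. By Lemma 3 we may assume $\omega\ne0$. We claim that $c_a'-c_a=c'_{a'}-c_{a'}$ on some ball, for some $a\ne a'$. If $A\ge3$, Lemmas 3 and 1(d) give this for actions $1$ and $2$. If $A=2$, they give it on any ball disjoint from $\Sigma$ on which $c_0>c_1$. If there is no such ball, then $c_0\le c_1$ almost everywhere. In that case $\rho_1=\frac1{1+\theta}$ and $\rho_0\ge\frac1\theta+\frac1{1+\theta}$. Lemma 2 and Jensen's inequality give the contradiction
\[
2\ge|\omega|+\int\Big(\frac1\theta+\frac2{1+\theta}\Big)d\lambda\ge|\omega|+2 .
\]
This proves the claim. By separation, $\nu'-\nu$ is a multiple of $\lambda$. So the singular parts $\omega$ and $\omega'$ agree, and the solutions coincide by Lemma 3. $\square$

\head{Proof of Theorem 4.}

Constants may now depend on the MDP.

\head{Lemma 5.} \emph{On the grid, $\Gamma/n$ has the order given in \eqref{rate}.}

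\head{Proof.} The upper bound is the Fourier argument of \cite{bl}. Let $\eta=\sum_sL_s\delta_s$. Smoothing the test function by a Gaussian of width of order $1/N$ and applying Cauchy--Schwarz gives
\[
\|\eta\|\le\frac CN|\eta|+C\Big(\sum_{j\in\mathbb Z^k}\frac{e^{-|j|^2/N^2}}{1+|j|^2}\,|\hat\eta(j)|^2\Big)^{1/2}.
\]
Since $\E|\eta|=n$ and $\E|\hat\eta(j)|^2=2n$, the upper bounds follow.

For the lower bounds, use constant test functions when $k=1$, and $f(s)=\operatorname{sign}(L_s)/(2N)$ when $k\ge3$. When $k=2$, take a square of $n'=\lfloor N/2\rfloor^2$ grid cells, on which the torus metric agrees with the planar one. By (F3), the difference of two samples of $n'$ uniform points in it has expected norm at least $\sqrt{n\log n}/C$. Making the sample sizes Poisson and rounding the points to the grid changes this by $O(\sqrt n)$. The resulting weights are independent differences of Poisson$(1)$ variables, and (F2) compares them with the $L_s$. $\square$

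\head{Proof of the theorem.} \emph{Part 1.} If $\gamma\max I<1$, then $\min\theta>0$ by Lemma 2. In general $\theta$ is nonnegative and $C^2$, so a zero at $z$ implies $\theta\le C\dist(\cdot,z)^2$. For $k\le2$ this contradicts $\int\theta^{-1}d\lambda\le A$. In both cases $\min\theta>0$, so $\omega=0$ and the solution is unique. As $\theta_n\to\theta$ uniformly, \eqref{gamma} and Lemma 5 give \eqref{rate}.

\emph{Part 2: construction.} Let $\Lambda=\gamma G>1$. For a large integer $L$ put
\[
\phi(z)=\cos^2(2\pi z_1)\prod_{i=2}^k\cos^2(\pi z_i),\qquad h=\frac{1-\phi^L}{1-\int\phi^Ld\lambda}.
\]
The density $h$ vanishes only at $z_+=0$ and $z_-=(\frac12,0,\dots,0)$, with positive definite Hessian at both. For large $L$ we have $h\le G/(G-1)$, so
\[
p(z|s,1)=h(z),\qquad p(z|s,0)=G-(G-1)h(z)
\]
are densities, and $\max I=G$. Continuation values do not depend on $s$. If $\chi=\nu-c_0\lambda$, their difference is
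\begin{equation}\label{u}
u=c_0-c_1=\Lambda\int(1-h)\,d\chi .
\end{equation}
The functions $\mu_a$ and $\rho_a$ depend on $c$ only through $u$. Direct integration gives
\[
\mu_1(\theta,u)=\frac{\theta(1-t)}{1+t\theta},\qquad t=(1-e^{-u})_+ .
\]
Thus $\int\mu_1(h,u)\,d\lambda$ equals $1$ for $u\le0$, and decreases strictly to $0$ for $u>0$. Let $u^*>0$ be the point where it equals $1/\Lambda$, and set
\[
M=\frac{u^*}\Lambda-\int(1-h)\,\rho_0(h,u^*)\,d\lambda .
\]
By Lemma 1(b), $\rho_0(h,u^*)\le1+1/h\le1+1/(1-\phi)$, which is integrable because $k\ge3$. As $L\to\infty$, $h\to1$ boundedly almost everywhere. So the last integral tends to $0$, and $u^*\to\log\frac{1+\Lambda}2$. This gives the stated limit of $M$. Fix $L$ with $M>0$.

Take any $\omega\ge0$ of mass $M$ on $\mathcal G=\{z_+,z_-\}$. Put $\chi=\rho_0(h,u^*)\lambda+\omega$, $c_0=\frac\gamma{1-\gamma}\int I\,d\chi$ and $\nu=\chi+c_0\lambda$. Then \eqref{u} gives $u=u^*$, and \eqref{bell} holds with $\theta=h$. The right side of \eqref{flow} is $1-(I-h)/G=h$, so this is a solution. Since $u^*>0$, Lemmas 3 and 1(d) show that every solution has the same $\rho_0$ and $\rho_1$, and hence a condensate of mass $M$ on $\mathcal G$. Therefore $\cL$ is exactly the segment in the statement, parametrized by $D\in[0,1]$.

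\emph{Part 2: the law of the split.} For large even $N$ the grid contains $\mathcal G$ and integrates $h$ exactly. Write $x_{z_+}=DY$ and $x_{z_-}=(1-D)Y$. By \eqref{u},
\[
\frac Yn=\frac u\Lambda-\frac1n\sum_{s\notin\mathcal G}(1-h(s))x_s,\qquad\sum_sx_s=\frac{nu}\Lambda+\sum_{s\notin\mathcal G}h(s)x_s .
\]
Use $u\in\mathbb R$, $D\in(0,1)$ and $x_s>0$ for $s\notin\mathcal G$ as coordinates. The Jacobian is proportional to $Y$, so \eqref{density} becomes proportional to
\[
\Big[e^{-nu/\Lambda}\prod_{s\notin\mathcal G}e^{-h(s)x_s}(1-e^{-x_s-u})_+\Big]\,\Psi,\qquad
\Psi=\frac{Y_+}n\,(1-e^{-DY-u})_+\,(1-e^{-(1-D)Y-u})_+ .
\]
Let $Q'$ be the probability law proportional to the bracket. Under $Q'$, $D$ is uniform and independent of the other coordinates. The log-density of $u$ has derivative
\[
n\Big(\frac1n\sum_{s\notin\mathcal G}\mu_1(h(s),u)-\frac1\Lambda\Big).
\]
The expression in parentheses is nonincreasing in $u$. Its limit is positive for $u<u^*$ and negative for $u>u^*$. So $Q'$ is well defined, and $u\to u^*$ in $L^2(Q')$.

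Given $u$, the $x_s$ with $s\notin\mathcal G$ are independent, with variances at most $C/h(s)^2$. Their means $\rho_0(h(s),u)$ are $1$-Lipschitz in $u$. Since $h\ge\dist(\cdot,\mathcal G)^2/C$,
\[
\frac1n\sum_{0<\dist(s,\mathcal G)<r}\frac1{h(s)}\le Cr^{k-2},\qquad\frac1{n^2}\sum_{s\notin\mathcal G}\frac1{h(s)^2}\le\frac{CN^2}n\to0 .
\]
The first estimate shows that the Riemann sums of $(1-h)\rho_0(h,u^*)$ off $\mathcal G$ converge. The second controls the variance. Hence $Y/n\to M$ in $L^2(Q')$, and so $\Psi\to M$ in $L^1(Q')$.

The true law has density $\Psi/\E_{Q'}\Psi$ with respect to $Q'$, so their total variation distance tends to zero. The masses of $R_n$ at $(z_\pm,0)$ therefore converge in law to $\frac M2(D,1-D)$, with $D$ uniform. By Theorem 3, every limit point of $R_n$ lies in $\cL$. By the portmanteau theorem, its atoms are at least these limiting masses. Both pairs sum to $M/2$, so they are equal. This proves convergence in law. Two points of the segment are at distance $\frac M4|D-D'|$, and $\E|D-D'|=\frac13$. So $\Delta_n\to M/12$.

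\emph{Part 3.} Let $p_j\to p$ in $\cM$, where $p$ is the example, and take any solutions $(\theta_j,\nu_j)$. By Lemma~4, along a subsequence they converge to a solution for $p$, with $\theta_j\to h$ in $C^2$. For large $j$, the nonnegative function $\theta_j$ is uniformly convex near $z_\pm$, with local minima $z^j_\pm$, and is bounded away from zero elsewhere. Hence
\[
\theta_j\ge\dist(\cdot,\{z_+^j,z_-^j\})^2/C ,
\]
and $\omega_j$ is carried by at most two points. Since $k\ge3$, the functions $U(\theta_j,c_j)\le C+1/\theta_j$ are uniformly integrable. They converge almost everywhere, so
\[
|\omega_j|=|\nu_j|-\int U(\theta_j,c_j)\,d\lambda\to M .
\]
The atoms of the reward have total mass $|\omega_j|/2\to M/2$. Thus no sequence of counterexamples to part~3 can converge to $p$. $\square$

\end{document}
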